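# Stable Online Error-Feedback Learning Forces a Linear Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a model that is linear in its parameters, error feedback gives two guarantees. The true parameter is Lyapunov stable under every bounded input stream, and it attracts exponentially when the stream is persistently exciting. This paper determines which nonlinear models can be given both guarantees when any memoryless $C^1$ learning law may be used. We treat nondegenerate analytic models with one output and at least two effective input directions. Such a law exists if and only if, after a local change of parameters, every observation is a linear equation in the parameters. The same condition decides whether excitation certifies uniqueness in a fixed neighbourhood. In every other model, almost every target is the vertex of an open cone within which correctly labelled data can move the learner anywhere, at arbitrarily small prediction error. We also find the exact orders of the remaining margins: $\sqrt\alpha$ at excitation level $\alpha$, $\sqrt\kappa$ under damping $\kappa$, and escape time $r^{-2}$ from initial error $r$. Fully connected networks with a hidden layer and an analytic, non-algebraic activation all belong to the second class.

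## 1 Introduction

An online learner usually cannot choose its inputs. It should identify its target when the inputs are informative, and a good estimate should remain good when they are not. Linear regression meets both requirements, because error feedback never increases the parameter error [2]. Shen et al. [1] seek such guarantees for deep networks in their Online Active Learning framework. They describe the parameters as sliding on a zero-error manifold that rotates with the input, and they use persistency of excitation to reduce the intersection of these manifolds to the target. Their analysis expands the error to first order, so every such manifold is a hyperplane. For a nonlinear model the manifolds are curved.

Existing theory gives sufficient conditions for handling this nonlinearity. Tyukin et al. [3] and Boffi and Slotine [4] construct stable laws under monotonicity assumptions that cover generalized linear models. Lyapunov analyses of deep networks bound the Taylor remainder and obtain convergence to a neighbourhood [5, 6]. The closest converse results concern other properties. Li et al. [7] study when a reparameterized gradient flow is a mirror flow. Lee and Toner [8] show that order-invariant learning forces an exponential family. Order invariance is an exact identity, which even the least-mean-squares law violates. We know of no earlier result that derives the form of the model from stability.

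The question addressed here is which families of zero-error manifolds are compatible with stable learning, under any choice of error-feedback law. The answer is that one change of parameters must straighten all of them at once. Linear regression equations are usually assumed in adaptive learning for convenience. For the class of laws considered here, they are necessary.

Several ingredients have a history. Intrinsic curvature in regression, and the ambiguity it can cause for a given design, are studied in [9, 10]. Sontag [11] shows that $p$ parameters can require $2p+1$ experiments. The difference between one and two input dimensions recalls Mairhuber's theorem [12]. Manipulation of training with unmodified data is demonstrated in [13]. Straightening hypersurfaces through a projective connection is a method of Chern and Griffiths [14], and our curvature computation is a projective form of Cartan's axiom of planes. The main new step is to obtain the connection from the absence of nearby ambiguous parameters.

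Section 2 defines the models, laws and guarantees. Section 3 proves the classification, derives the sharp margins, and applies both to multilayer networks.

## 2 Principle of Online Error-Feedback Learning

### 2.1 Nonlinear models and input streams

Let $X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$ be connected open sets, and let $f:X\times\Theta\to\mathbb R$ be real analytic. Labels are generated without noise by a fixed *target* $\theta^*$. The prediction error and parameter error are

$$e(x,\theta)=f(x,\theta^*)-f(x,\theta),\qquad \delta=\theta^*-\theta. \tag{1}$$

Write $J=\nabla_\theta f$ and $H=\nabla_\theta^2f$. Three conditions are imposed at every $\theta$.

- **C1.** $J(x,\theta)\ne0$ for all $x$. An output bias ensures this.
- **C2.** The vectors $J(x,\theta)$, $x\in X$, span $\mathbb R^p$. Thus no parameter is redundant.
- **C3.** The $p\times(d+1)$ matrix $[J,\partial_xJ]$ has rank at least three at some $x$. Thus the input can turn the Jacobian in two independent directions, and $p\ge3$.

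By analyticity, these conditions persist when $X$ is replaced by any open ball inside it. A property is *generic* if it holds outside the zero set of a nonzero analytic function. Such a zero set is closed and null.

A *stream* is a piecewise continuous signal $x(t)$, $t\geq0$, with values in a compact subset of $X$. It is persistently exciting (PE) at $\theta$, with window $T$ and level $\alpha>0$, if

$$\int_t^{t+T}J(x(\tau),\theta)J(x(\tau),\theta)^T\,d\tau\succeq\alpha I\qquad\text{for all }t\ge0. \tag{2}$$

A target is *certified* if it has a neighbourhood in which no other parameter gives $e\equiv0$ on any stream that is PE at the target. The neighbourhood must not depend on the stream.

### 2.2 Learning laws and linearizing charts

An error-feedback law has the form

$$\dot\theta=F(x,\theta,e),\qquad F(x,\theta,0)=0,\qquad A(x,\theta):=\partial_eF(x,\theta,0), \tag{3}$$

where $F$ is $C^1$ and does not depend on the target. The label equals $f+e$, so this covers every $C^1$ rule that uses the current input, label and parameter and rests on a correct prediction. The two guarantees at a target are as follows.

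- **G1: Stability.** Under each stream, $\theta^*$ is Lyapunov stable from time zero.
- **G2: Learning.** Under each stream that is PE at $\theta^*$, it is locally exponentially stable.

All neighbourhoods and constants in G1 and G2 may depend on the stream.

For analytic laws, G2 can be replaced by much less. Call the law *spanning at* $\theta$ if the vectors $A(x,\theta)$ span $\mathbb R^p$, and *spanning* if this holds at some $\theta$. The linearization at a target is $\dot z=-AJ^Tz$, which conserves every linear functional that annihilates all the vectors $A$ along the stream. Hence a law is spanning as soon as it learns one target exponentially from one stream.

The basic example is the gradient law with a constant gain $\Lambda\succ0$, which is the case $\kappa=0$ of

$$\dot\theta=\Lambda Je+\kappa\delta. \tag{4}$$

The term with $\kappa>0$ is the damping that appears in the error equations of [1]. It is idealized, since it pulls toward the unknown target, and it is used only in discussing margins.

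A *linearizing chart* is an analytic diffeomorphism $w$ from an open subset of $\Theta$ onto a ball, in which every nonempty level set of every $f(x,\cdot)$ is a hyperplane section. Equivalently, for each attainable pair $(x,y)$,

$$y=f(x,\theta)\iff\phi(x,y)\cdot w(\theta)=\phi_0(x,y) \tag{5}$$

with $\phi(x,y)\neq0$. Examples include generalized linear models, ratios of two models affine in $\theta$, and reparameterizations of these.

## 3 Rigidity Proof for Online Error-Feedback Learning

### 3.1 From stability to linear parameterization

#### The remainder left by linearization

Consider Eqn (4) with inputs in a compact set. A linear change of parameters gives $\Lambda=I$. Below, $c$ and $C$ are positive constants that may change from line to line. Near the target, $J\cdot\delta=e+O(|\delta|^2)$, so

$$\frac{d}{dt}|\delta|^2=-2e\,J\cdot\delta-2\kappa|\delta|^2\le-e^2-2\kappa|\delta|^2+C|\delta|^4. \tag{6}$$

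Take $\kappa=0$ and suppose that Eqn (2) holds at $\theta^*$. Put $\rho=|\delta(t)|$ and $E=\int_t^{t+T}e^2$. If $\rho$ is small, Eqn (6) gives $|\delta|\le2\rho$ on this window. Also $|\delta(\tau)-\delta(t)|\le C\sqrt E$, and therefore

$$J(x(\tau),\theta^*)\cdot\delta(t)=e(\tau)+O(\rho^2+\sqrt E).$$

Squaring and integrating gives $\alpha\rho^2\le CE+C\rho^4$. Combining this with Eqn (6) yields

$$|\delta(t+T)|^2\le(1-c\alpha+C\rho^2)\rho^2. \tag{7}$$

The gradient law thus always satisfies G2. What threatens G1 is the quartic term in Eqn (6), which dominates near inputs where the error vanishes.

#### Geometry of the zero-error inputs

Fix $\theta$ and omit it from the notation. A zero of a scalar function of $x$ is *regular* if its $x$-gradient is nonzero.

**P1: Inputs Cut Out Lines and Planes.** *Let $k\in\{1,2\}$. Let $V:X\to\mathbb R^p$ be analytic, with values spanning $\mathbb R^p$ and with $\operatorname{rank}[V,\partial_xV]\ge k+1$ somewhere. For generic $x_1,\dots,x_{p-k}$, the vectors $V(x_i)$ are independent. Let $P$ be their orthogonal complement. Every $k$-plane $P'$ near $P$ is the orthogonal complement of vectors $V(x_i(P'))$, where $x_i(P')$ is analytic and $x_i(P)=x_i$. These inputs are regular zeros of $V\cdot u$ for every nonzero $u\in P'$.*

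Fix $i$. Choose $x_i$ so that $V(x_i)$ and $k$ columns of $\partial_xV(x_i)$ are independent, and complete them to a basis with $p-k-1$ further values of $V$. The corresponding determinant is therefore a nonzero analytic function of the inputs. Generically, these determinants are nonzero for all $i$. Then the projection of $V(x)$ onto $P$ is a submersion at each $x_i$, and the implicit function theorem proves P1.

For $k=1$ the rank hypothesis is automatic, since a spanning analytic map cannot have locally constant direction.

We fix notation for two later arguments. Choose $x_1,\dots,x_{p-1}$ so that P1 holds for $J$ with $k=1$, and for the first $p-2$ inputs with $k=2$. Choose coordinates in $\mathbb R\times\mathbb R^{p-1}$ so that the resulting line is spanned by $u_0=(1,0)$, and the plane by $u_0$ and $(0,h_0)$. For $(z,h)$ near $(0,h_0)$, put

$$u_z=(1,z),\qquad P_{z,h}=\operatorname{span}\{(1,z),(0,h)\}.$$

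A *fold* consists of a unit vector $u$ and $p$ regular zeros $x_1,\dots,x_p$ of $J\cdot u$, whose Jacobians span $u^\perp$ and satisfy, for some $\mu\in\mathbb R^p$,

$$\sum_i\mu_iJ(x_i)=0,\qquad\sum_i\mu_i\,u^TH(x_i)u>0. \tag{8}$$

**P2: The Fold Alternative.** *There is no fold if and only if there is a symmetric bilinear map $\Gamma:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$, independent of $x$, such that*

$$u^TH(x)u=J(x)\cdot\Gamma(u,u)\qquad\text{whenever }J(x)\cdot u=0. \tag{9}$$

Eqn (9) clearly excludes Eqn (8). Conversely, suppose there is no fold. The Jacobians at the $p-1$ inputs $x_i(\mathbb Ru_z)$ form a basis of $u_z^\perp$. Hence there is a unique $G(z)\in\mathbb R^{p-1}$, analytic in $z$, such that at these inputs

$$u_z^TH(x)u_z=J(x)\cdot(0,G(z)). \tag{10}$$

Eqn (10) then holds at every regular zero of $J\cdot u_z$, because an exception would complete a fold.

By P1, the inputs $x_i(P_{z,h})$ are regular zeros of $J\cdot u_{z+th}$ for all small $t$. At each of them, the left side of Eqn (10) is quadratic in $t$. Three derivatives in $t$ show that $(0,\partial_h^3G)$ is orthogonal to their Jacobians. It therefore lies in $P_{z,h}$, so $\partial_h^3G$ is parallel to $h$.

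This is a polynomial identity in $h$, so it holds for all $h$. Since $p-1\ge2$, polynomial division gives

$$\partial_h^3G(z)=b_z(h,h)\,h$$

for a symmetric bilinear form $b_z$, analytic in $z$.

We claim that $b_z$ is constant. Polarization gives $3\partial_k\partial_h^2G=2b(h,k)h+b(h,h)k$ for any vector $k$. Computing $3\partial_k\partial_h^3G$ in two ways yields

$$3(\partial_kb)(h,h)\,h=2(\partial_hb)(h,k)\,h+(\partial_hb)(h,h)\,k.$$

For independent $h$ and $k$, it follows that

$$(\partial_hb)(h,h)=0,\qquad3(\partial_kb)(h,h)=2(\partial_hb)(h,k).$$

Polarizing the first identity gives $(\partial_kb)(h,h)+2(\partial_hb)(h,k)=0$. Together with the second, this gives $\partial_kb=0$.

Thus $G(z)=\frac16b(z,z)z+Q(z)$, where $Q$ has degree at most two. Subtracting a multiple of $u_z$ from $(0,G(z))$ does not affect Eqn (10). We may therefore replace this vector by $(-\frac16b(z,z),Q(z))$, which has degree at most two and so equals $\Gamma(u_z,u_z)$ for a symmetric bilinear $\Gamma$.

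For $x$ near $x_1$, Eqn (9) now holds on an open subset of $J(x)^\perp$, and hence on all of it. With $\Pi=|J|^2I-JJ^T$, this says that $\Pi(H-J\cdot\Gamma)\Pi=0$. Analyticity extends the identity to every $x\in X$, which proves P2.

**P3: Uniqueness of the Connection.** *Two solutions of Eqn (9) differ by a map of the form $(u,v)\mapsto\ell(u)v+\ell(v)u$, with $\ell$ linear.*

Let $\Delta$ satisfy $J(x)\cdot\Delta(u,u)=0$ whenever $J(x)\cdot u=0$. By P1 with $k=1$, the vector $\Delta(u,u)$ is parallel to $u$ on an open set, and hence everywhere. Polynomial division and polarization prove P3. Condition C3 is not needed here.

Call $\Gamma$ *trace-free* if $v\mapsto\Gamma(u,v)$ has zero trace for every $u$. The map in P3 has trace $(p+1)\ell(u)$, so a solution can be made trace-free in exactly one way. Fix a closed ball $K\subset X$ and define

$$\mathcal R(\theta)=\min_{\Gamma\text{ trace-free}}\int_K\big\|\Pi(H-J\cdot\Gamma)\Pi\big\|_F^2\,dx. \tag{11}$$

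The argument for P3 shows that the normal matrix of this least-squares problem is invertible. Both the minimizer $\Gamma_\theta$ and the residual $\mathcal R$ are therefore analytic on $\Theta$.

Call $\theta$ *curved* if $\mathcal R(\theta)>0$. By P2, this means that a fold exists. Applying P2 to a smaller input domain shows that its inputs can be placed in any prescribed open ball. Either $\mathcal R\equiv0$, or a generic parameter is curved.

#### Straightening the zero-error manifolds

Two classical results are used.

- **Weyl's theorem** [15, Ch. I]. Consider a torsion-free connection in dimension $p\ge3$, with curvature $R$ and symmetric Ricci tensor. Suppose that
$$W(u,v)z=R(u,v)z-\frac{\operatorname{Ric}(v,z)u-\operatorname{Ric}(u,z)v}{p-1} \tag{12}$$
vanishes. Then there are local coordinates in which all geodesics are straight lines. These coordinates solve a Frobenius system and are analytic when the connection is.
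- **The local fundamental theorem of projective geometry** [16]. A diffeomorphism between connected open subsets of $\mathbb{RP}^n$, $n\ge2$, that maps segments into lines is the restriction of a projective transformation.

**Vanishing of the Projective Curvature.** Suppose $\mathcal R\equiv0$, and set $\nabla_uv=\partial_uv+\Gamma_\theta(u,v)$. This connection preserves coordinate volume, because $\Gamma_\theta$ is trace-free. Consequently its Ricci tensor is symmetric and all traces of $W$ vanish.

For vector fields $u,v$ tangent to a level set of $f(x,\cdot)$, differentiation of $J\cdot v=0$ and polarization of Eqn (9) give

$$J\cdot\nabla_uv=-u^THv+J\cdot\Gamma_\theta(u,v)=0.$$

Every level set is thus totally geodesic. In particular, $R(u,v)v\in J(x)^\perp$ whenever $u,v\in J(x)^\perp$. By P1, an open set of two-planes consists of intersections of these hyperplanes. The polynomial identity

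$$W(u,v)v\wedge u\wedge v=0$$

therefore holds on an open set of pairs, and hence for all pairs.

Fix $v\ne0$. The map $u\mapsto W(u,v)v$ annihilates $v$. Its induced map on $\mathbb R^p/\mathbb Rv$ preserves every line, so it is a scalar. That scalar is zero because the trace is zero. Hence $W(u,v)v=\varphi(u,v)v$ for a bilinear form $\varphi$. Polarization gives

$$W(u,v)z+W(u,z)v=\varphi(u,v)z+\varphi(u,z)v.$$

Taking the trace in $z$ gives $(p+1)\varphi=0$. Thus $W$ is alternating in all three arguments, and the first Bianchi identity gives $3W=0$.

**Construction of the Chart.** Weyl's theorem now supplies a chart $w$ with straight geodesics. Shrink its image to a ball. Each level set contains an open piece of its tangent hyperplane. By analyticity it contains the whole section of the ball by that hyperplane.

It follows that along any segment, the derivative of $f(x,\cdot)$ is either identically zero or nowhere zero. By Rolle's theorem, a segment joining two points of a level set lies in that level set. Each level set is therefore a single hyperplane section, and $w$ is a linearizing chart.

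Conversely, Eqn (9) holds with $\Gamma=0$ in a linearizing chart. A change of parameters adds to the transformed Hessian only a term of the form $J\cdot\Gamma$. Hence one linearizing chart forces $\mathcal R=0$ on an open set, and so on all of $\Theta$.

**Guarantees in the Chart.** By the property of segments just noted, $e$ and $\nabla_wf\cdot(w^*-w)$ have the same sign. The spanning analytic law $\dot w=e\,\nabla_wf$ therefore never increases $|w^*-w|$. It satisfies G1, and it satisfies G2 by Eqn (7).

If $w$ gives $e\equiv0$ on a stream, then $\nabla_wf(x(t),w^*)\cdot(w-w^*)=0$ for all $t$. Under PE this forces $w=w^*$. Every target in the chart is therefore certified.

#### Zero dynamics at a curved target

Let $u$ be a unit vector, and let $x_1,\dots,x_p$ be regular zeros of $J(\cdot,\theta^*)\cdot u$. For unit vectors $v$ near $u$, the function

$$g(x,s,v)=-\frac{e(x,\theta^*+sv)}{s}=J(x,\theta^*)\cdot v+\frac s2\,v^TH(x,\theta^*)v+O(s^2) \tag{13}$$

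is analytic across $s=0$. It has regular zeros $x_i(s,v)$, analytic in $(s,v)$, with $x_i(0,u)=x_i$. These define regular zeros $x_i(\theta)$ of $e(\cdot,\theta)$ on a connected open truncated cone

$$U=\{\theta^*+sv:\ 0<s<s_0,\ |v|=1,\ |v-u|<s_0\}.$$

The number $s_0$ will be reduced when necessary.

**P4: Exciting but Ambiguous Data.** *If $(u,x_1,\dots,x_p)$ is a fold and $\theta=\theta^*+sv\in U$, then both matrices $[J(x_i(\theta),\theta^*)]_i$ and $[J(x_i(\theta),\theta)]_i$ have least singular value at least $cs$.*

Put $h_i=v^TH(x_i(0,v),\theta^*)v$. The equation $g=0$ gives

$$J(x_i(\theta),\theta^*)\cdot v=-\tfrac s2h_i+O(s^2),\qquad J(x_i(\theta),\theta)\cdot v=\tfrac s2h_i+O(s^2).$$

Expand each determinant along the component in direction $v$. At $(s,v)=(0,u)$, the cofactors form a nonzero multiple of $\mu$. By Eqn (8), each determinant is $s$ times an analytic function that is nonzero at $(0,u)$. The matrices are bounded, so P4 follows.

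Cycling through the inputs $x_i(\theta)$ gives a stream that is PE at both $\theta$ and $\theta^*$, on which the two parameters produce identical outputs. A curved target is therefore not certified.

**P5: Steering with Small Error.** *Suppose that the vectors $A(x_i(\theta),\theta)$ are independent throughout $U$. For every $\varepsilon>0$, a piecewise constant input carries any point of $U$ exactly to any other, with $|e|\le\varepsilon$ and $\int e^2\le\varepsilon$. Moreover, G1 fails at $\theta^*$.*

Start at $\theta\in U$, and let $\xi_i=\nabla_xe/|\nabla_xe|^2$ at $(x_i(\theta),\theta)$. One *round* applies the inputs $x_i(\theta)+\eta_i\xi_i$ in order, each for time $1/p$. Its endpoint $\Phi(\theta,\eta)$ is $C^1$, and $\Phi(\theta,0)=\theta$.

Write $A_i,J_i$ for the values at $(x_i(\theta),\theta)$. On the $i$-th interval, the variational equation at $\eta=0$ is

$$\dot z=A_i(\eta_i-J_i\cdot z).$$

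Its values at the ends of the intervals satisfy $z_0=0$ and

$$z_i=z_{i-1}+\beta_i(\eta_i-J_i\cdot z_{i-1})A_i,\qquad\beta_i=\int_0^{1/p}\exp(-t\,J_i\cdot A_i)\,dt>0.$$

In the basis $(A_i)$, the derivative $\partial_\eta\Phi(\theta,0)$ is triangular with diagonal entries $\beta_i$. By the inverse function theorem, each $\theta'$ near $\theta$ is reached in one round with $|\eta|\le C|\theta'-\theta|$. This is uniform on compact subsets of $U$.

Join two points by a smooth path in $U$, and divide it into $N$ equal pieces. For large $N$, one round per piece follows the path within distance $O(1/N)$. Throughout, $|e|=O(1/N)$, and so $\int e^2=O(1/N)$. This proves the first claim.

For the second, fix $\bar\theta\in U$ and build one stream in successive blocks. The flow of the first $n-1$ blocks is a local homeomorphism fixing $\theta^*$. It therefore maps some initial point within $1/n$ of $\theta^*$ into $U$. Choose block $n$, of duration at least one, to carry that image to $\bar\theta$. All inputs can be kept in fixed small closed balls about the $x_i$. Under the resulting stream, trajectories starting arbitrarily near $\theta^*$ reach $\bar\theta$. This proves P5.

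#### Overall classification

**Laws That Learn under Excitation.** Suppose that G2 holds at every target near a curved $\theta^*$. Take the cone of a fold, and let $\theta\in U$. By P4, the periodic stream through the inputs $x_i(\theta)$ is PE at $\theta$. Apply G2 with $\theta$ itself as the target. The linearization is exponentially stable, so no nonzero linear functional annihilates all the vectors $A(x_i(\theta),\theta)$. Since $A$ does not depend on the target, P5 applies, and G1 fails at $\theta^*$.

Now take any closed ball in $U$. Steer along segments through a dense sequence of its points, using at least $2^n$ rounds for the $n$-th segment. With sufficiently fine subdivisions, $e\to0$, the integral $\int_0^\infty e^2$ is finite, and the limit set of the trajectory is the whole ball. By P4 and compactness, the Gramian of every round is bounded below, both at $\theta^*$ and along the trajectory. This stream is thus PE.

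**Spanning Analytic Laws.** Let the law be analytic and spanning on a ball of parameters. It is then spanning at a generic parameter. Call $\theta$ *aligned* if some nonzero matrix $M$ makes $MA(x,\theta)$ a multiple of $J(x,\theta)$ for every $x$. Equivalently, the quadratic form $M\mapsto\int_K|\Pi MA|^2dx$ is singular. Its determinant is analytic in $\theta$, so there are two cases.

*Case 1: every parameter is aligned.* At a spanning parameter, $MA=aJ$ for an analytic scalar function $a\not\equiv0$. By C2, the matrix $M$ is invertible. At a curved spanning target, choose a fold inside a ball of inputs on which $A\ne0$. On a short cone, the vectors $A(x_i(\theta),\theta)$ are nonzero multiples of $M(\theta)^{-1}J(x_i(\theta),\theta)$. They are independent by P4, so G1 fails by P5.

*Case 2: a generic parameter is not aligned.* Fix a spanning target that is not aligned. We claim that for some $u$, the values of $A$ at the regular zeros of $J\cdot u$ span $\mathbb R^p$. By continuity, P5 then applies on a short cone, and G1 fails.

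Suppose that the claim is false. Use the notation following P1, with the inputs also chosen so that P1 holds for $A$ with $k=1$. Let $n(z)$ be an analytic unit normal to the $p-1$ vectors $A(x_i(\mathbb Ru_z))$. By assumption, $n(z)\perp A(x)$ at every regular zero of $J\cdot u_z$.

By P1 for $A$, every line near $\mathbb Rn(0)$ is the normal to vectors $A(x_i')$ with $x_i'$ near $x_i$. These inputs are regular zeros of $J\cdot u_z$ for some small $z$, so that line equals $\mathbb Rn(z)$. The image of $z\mapsto\mathbb Rn(z)$ thus has interior. By Sard's theorem, this map is a local diffeomorphism somewhere.

For $(z,h)$ near $(0,h_0)$, the curve $n(z+th)$ is orthogonal to the $p-2$ independent vectors $A(x_i(P_{z,h}))$. Hence $n\wedge\partial_hn\wedge\partial_h^2n=0$, and analyticity extends this identity to all small $z$ and all $h$. Where the map is a local diffeomorphism, it therefore carries segments into lines.

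The fundamental theorem and analyticity now give an invertible $M$ with $n(z)$ parallel to $M^Tu_z$ for all small $z$. For $x$ near $x_1$, the vector $MA(x)$ annihilates an open subset of $J(x)^\perp$, so it is a multiple of $J(x)$. This extends to all $x$ and makes the target aligned, which is a contradiction.

In both cases, $\mathcal R\not\equiv0$ forces G1 to fail at almost every target. Together with the guarantees in a linearizing chart, these arguments prove the following theorem.

**Theorem (Rigidity of Stable Online Learning).** *For an analytic scalar-output model satisfying C1–C3, the following are equivalent.*

1. *On some ball in $\Theta$, some $C^1$ error-feedback law satisfies G1 and G2 at every target.*
2. *On some ball in $\Theta$, some spanning analytic law satisfies G1 on a set of targets that is not null.*
3. *The set of certified targets is not null.*
4. *The residual $\mathcal R$ of Eqn (11) vanishes identically.*
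5. *Every point of $\Theta$ lies in a linearizing chart.*

*If these statements fail, almost every target is curved. Under any law satisfying G2 at all targets near a curved one, that target is the vertex of an open truncated cone in which any two points can be joined using exact labels and arbitrarily small prediction error. Every closed ball in the cone is the limit set of a trajectory under a PE stream with $e\to0$ and $e\in L^2$.*

### 3.2 Sharp margins of excitation and damping

#### Attainment of the quartic remainder

We next show that the quartic term in Eqn (6) is attained, up to a constant, at every curved target. Take $\Lambda=I$ and a fold with inputs in the interior of $K$. Put $\theta_s=\theta^*+su$ and $h_i=u^TH(x_i,\theta^*)u$.

For bounded $\eta\in\mathbb R^p$ and small $s$, solve $g(x,s,u)=-s\eta_i$ for an analytic input $\tilde x_i(s,\eta_i)$ that equals $x_i$ at $s=0$. By Eqn (13),

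$$e(\tilde x_i,\theta_s)=s^2\eta_i,\qquad J(\tilde x_i,\theta_s)\cdot u=s\left(\tfrac12h_i-\eta_i\right)+O(s^2).$$

The mean of the $p$ gradient updates at $\theta_s$ is

$$\frac{s^2}{p}\sum_i\eta_iJ(\tilde x_i,\theta_s).$$

At $s=0$, the sum is a linear map of $\eta$ onto $u^\perp$, and it vanishes at $\eta=\epsilon\mu$. The implicit function theorem gives $\eta(s)=\epsilon\mu+O(s)$ for which the component of the sum in $u^\perp$ is exactly zero. The averaged form of Eqn (4) then has a solution on the ray, with

$$\dot s=(\gamma+O(s))s^3-\kappa s,\qquad\gamma=\frac1p\Big(\frac\epsilon2\sum_i\mu_ih_i-\epsilon^2|\mu|^2\Big). \tag{14}$$

By Eqn (8), $\gamma>0$ for a small fixed $\epsilon>0$.

Evaluate the $p$ inputs along this solution and switch among them with equal dwell times. As the dwell time tends to zero, integration over each cycle and Gronwall's inequality show that the true trajectory converges to the averaged one, uniformly on a finite time interval.

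Fix a small $r_0$. For $\kappa=0$, Eqn (14) moves from $r$ to $2r_0$ in time $O(r^{-2})$. For small $\kappa>0$, it reaches $2r_0$ from $s=C\sqrt\kappa$.

#### Matching bounds

Eqn (6) shows that moving from distance $r$ to distance $r_0$ takes time at least $c(r^{-2}-r_0^{-2})$. With damping, it gives convergence from the ball of radius $c\sqrt\kappa$. Eqn (7) gives convergence from the ball of radius $c\sqrt\alpha$ under PE. Finally, the ambiguous stream of P4, run with period $T$, has excitation level at least $cs^2$ at both parameters. Choosing $s=C\sqrt\alpha$ completes the proof of the following theorem.

**Theorem (Sharp Stability Margins).** *Fix a curved target, a closed ball $K\subset X$, a window $T$ and a gain $\Lambda\succ0$. There are $c,C,r_0>0$ such that the following hold for Eqn (4), for streams in $K$ and sufficiently small $\alpha,r,\kappa$.*

1. *Without damping, every stream of excitation level $\alpha$ gives exponential convergence from distance $c\sqrt\alpha$. For some such stream, a different parameter within distance $C\sqrt\alpha$ produces identical data. No estimator, even one with memory, can improve this order.*
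2. *Without damping, the least time in which an error of size at most $r$ can be driven to size $r_0$ lies between $cr^{-2}$ and $Cr^{-2}$.*
3. *With damping $\kappa$, every stream gives convergence from distance $c\sqrt\kappa$. Some stream drives an error of size at most $C\sqrt\kappa$ to size $r_0$.*

### 3.3 Multilayer neural networks

Consider a fully connected network on $\mathbb R^d$, $d\ge2$, with at least one hidden layer and an affine scalar readout. All weights and biases are trainable. The activation $\sigma$ is analytic on $\mathbb R$ and satisfies no nonzero polynomial equation $P(t,\sigma(t))=0$. This includes tanh, logistic, softplus, SiLU and GELU activations.

#### Removal of redundant weights

Let $q$ be the maximal dimension of the span of the Jacobians, which is attained at generic weights. Near such weights, choose inputs $\zeta_1,\dots,\zeta_q$ with independent Jacobians and put $\pi(\theta)=(f(\zeta_j,\theta))_j$. This is a submersion, and every $J(x,\theta)$ annihilates $\ker D\pi$. Locally, therefore,

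$$f(x,\theta)=\tilde f(x,\pi(\theta))$$

for an analytic *reduced model* $\tilde f$.

The output bias gives C1 for $\tilde f$, and C2 holds by construction. For one neuron of the first layer, the derivatives with respect to its bias and first two weights are $a(x)(1,x^{(1)},x^{(2)})$, where $a\not\equiv0$ for generic weights. The corresponding minor of $[J,\partial_xJ]$ is $a^3$. This gives C3.

#### Symmetry excludes a linearizing chart

A map $(x,y)\mapsto\lambda(x,y)+v$, with $\lambda>0$ and $v\in\mathbb R^{d+1}$, takes the graph of a network to the graph of another network of the same architecture. This defines an analytic local group action on the reduced parameters, and the action permutes the level sets.

Suppose that $w$ is a linearizing chart. Its composition with a group element near the identity also straightens the level sets. The flat connections of both charts satisfy Eqn (9). By P3, they have the same unparameterized geodesics. The group therefore acts on $w$ by projective transformations.

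Let $N(v)$ and $D$ be the trace-free $(q+1)\times(q+1)$ matrices generating translation by $v$ and dilation. Then $N$ is linear in $v$, and $[D,N(v)]=N(v)$. For all $j\geq1$,

$$j\operatorname{tr}N(v)^j=\operatorname{tr}[D,N(v)^j]=0,$$

so $N(v)$ is nilpotent.

Fix a parameter $w$ and a point $(x_0,y_0)$ of its graph. The level set belonging to this point has equation $\ell(1,w')=0$, with $\ell$ linear. For small $v$, the point $(x_0,y_0)+v$ lies on the graph of $w$ exactly when

$$\ell\big(\exp(-N(v))(1,w)\big)=0. \tag{15}$$

The left side is a polynomial in $v$ of degree at most $q$. It is nonzero because a graph has no interior.

Thus, for an open set of weights, the monomials of degree at most $q$ in $(x,f(x,\theta))$ are linearly dependent. Their Gram determinant over $K$ is analytic in the weights, so it vanishes for all weights. It also vanishes for every locally uniform limit of network functions.

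The function $\sigma(x^{(1)})$ is such a limit. Keep one neuron in each layer, choose $b$ with $\sigma'(b)\ne0$, and let each hidden layer after the first compute

$$t\mapsto\frac{\sigma(b+\epsilon t)-\sigma(b)}{\epsilon\sigma'(b)},\qquad\epsilon\to0.$$

The outer affine map is absorbed into the next layer. Hence $\sigma$ is algebraic, contrary to assumption. The reduced model has no linearizing chart, so almost every target is curved.

#### Instability in the original weights

For the gradient law, $A=\Lambda D\pi^T\tilde J$, where $\tilde J$ is the reduced Jacobian. On the cone of a fold of $\tilde f$, the $q$ vectors $D\pi A_i=(D\pi\Lambda D\pi^T)\tilde J_i$ are independent. The proof of P5 therefore controls $\pi$ exactly. In each round the weights change by

$$\Delta\theta=\Lambda D\pi^T(D\pi\Lambda D\pi^T)^{-1}\Delta\pi+o(|\Delta\pi|).$$

For fine subdivisions, their total displacement is at most a fixed multiple of the length of the path followed by $\pi$. Following a short ray of the cone thus keeps the weights in the neighbourhood where the reduction is valid. The block construction in P5 applies, and it changes the outputs at the inputs $\zeta_j$ by a fixed amount. This proves the final theorem.

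**Theorem (Obstruction for Multilayer Networks).** *For every network described above, of any depth and widths, almost every target is curved in the reduced model. No $C^1$ law on the reduced parameters satisfies G1 and G2 on an open set. For almost every target, every constant gain $\Lambda\succ0$ and every ball of inputs, some stream in that ball makes gradient learning of the original weights Lyapunov unstable. Arbitrarily small initial errors then change the computed function by a fixed amount.*

Logistic networks with positive inputs and weights have a strictly increasing activation and an entrywise positive Jacobian. Monotonicity and sign conditions of the kind used in [1] therefore do not certify uniqueness, even under PE.

Condition C3 cannot be dropped from the classification. Consider $f=\theta_1+\theta_2\exp(\theta_3x)$ with one input and $\theta_2,\theta_3>0$. Two distinct members agree at no more than two points, while PE requires at least three distinct inputs. Every target is thus certified. The family is invariant under translations and dilations and is not algebraic, so the argument leading to Eqn (15) excludes a linearizing chart.

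## 4 Conclusion

Three results have been established. First, under C1–C3, the two classical guarantees of adaptive learning are available exactly for models that locally have the linear regression form of Eqn (5). The residual in Eqn (11) tests this property using two parameter derivatives. Second, at almost every target of every other model, the quartic remainder in Eqn (6) can be realized by an input stream. This fixes the orders $\sqrt\alpha$, $\sqrt\kappa$ and $r^{-2}$. Third, one trainable hidden layer with an analytic, non-algebraic activation places a network in the second class.

The results are local and concern worst-case streams. They do not assert instability under typical data. The classification does not cover vector outputs, nonsmooth activations or laws, or learners with additional state. Extending it to vector outputs, and in particular to the reconstruction architecture of [1], remains open.
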